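# Communication Complexity of Distributed Hessian Free Risk Minimization under Uniform Statistical Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Accumulating sample methods such as DANCE (Jahani et al., 2020) assume that the losses are self-concordant and that each empirical risk is uniformly within its statistical accuracy of the expected risk. In this paper, we study how much communication these two assumptions require. Suppose that the master node knows a self-concordant function whose values are within $V$ of a self-concordant objective. We give a method that reaches accuracy $\epsilon$ in $\mathcal O(V^{3/2}\log(1/\epsilon))$ rounds, for every dimension and condition number. We then prove that no deterministic Hessian free method improves this bound by more than a logarithmic factor. The hard instance hides a chain of condition number $V^3$ along a path of a binary tree. As a consequence of the upper bound, the $\tilde{\mathcal O}(N^{\gamma/2})$ rounds proved for DANCE on $N$ samples can be reduced to a polylogarithmic number under the same assumptions.

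## 1 Introduction

Many learning problems ask for a minimizer of an expected risk $L(w)=\mathbb E_z f(w,z)$ over $w\in\mathbb R^d$. Given samples $z_1,\dots,z_N$, one works with the empirical risks

$$L_n(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad f_i(w)=f(w,z_i).$$

Adaptive sample size methods (Mokhtari et al., 2016; Mokhtari and Ribeiro, 2017) assume that $L_n$ is uniformly within $V_n=\mathcal O(n^{-\gamma})$ of $L$, where $\gamma\in[1/2,1]$. They use this to warm start each problem from a smaller one. The DANCE method of Jahani et al. (2020) combines this strategy with the distributed inexact Newton method DiSCO (Zhang and Xiao, 2015). Workers return gradients and Hessian-vector products, and the master preconditions with a small subsample. For self-concordant losses, their Corollary 2 bounds the number of communication rounds by $\tilde{\mathcal O}(N^{\gamma/2})$.

The value of the master's subsample is usually measured by similarity of Hessians. If the objective is $\lambda$-strongly convex and the two Hessians differ by at most $\mu$, the optimal number of rounds is $\Theta(\sqrt{\mu/\lambda}\log(1/\epsilon))$ (Arjevani and Shamir, 2015; Kovalev et al., 2022). Woodworth et al. (2023) study general proxies under the same condition. With a relative condition number $\kappa$, Bregman gradient steps need $\tilde{\mathcal O}(\kappa)$ rounds (Lu et al., 2018), and SPAG asymptotically needs $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ (Hendrikx et al., 2020).

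These results do not say what similarity of *function values* is worth, although this is what statistical accuracy provides. Their quadratic hard instances do not apply, because two quadratics with a bounded difference differ by a constant.

In this paper, we answer this question up to one logarithmic factor. We first observe that two self-concordant functions within $V$ of each other have relative condition number $\mathcal O(V^4)$. This already frees the earlier methods from the usual condition number, and suggests that $V^2$ is the best possible rate. As Table 1 shows, the correct exponent is $3/2$.

**Table 1:** Rounds needed for accuracy $\epsilon$ under Assumptions 1 and 2.

| Method | Rounds |
|---|---|
| Bregman gradient, with Lemma 1 | $\mathcal O(V^4\log(V/\epsilon))$ |
| DiSCO, with Lemma 1 | $\tilde{\mathcal O}(V^3+V^2\log(1/\epsilon))$ |
| SPAG, with Lemma 1, as $\epsilon\to0$ | $\mathcal O(V^2\log(1/\epsilon))$ |
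| **Algorithm 1 (Theorem 1)** | $\mathcal O(V^{3/2}\log(1/\epsilon))$ |
| **Every deterministic method (Theorem 2)** | $\Omega\big(V^{3/2}\log(1/\epsilon)/\log(V\log(1/\epsilon))\big)$ |

Our method uses linear coupling (Allen-Zhu and Orecchia, 2017) and a Frank–Wolfe type step for self-concordant functions, as in Zhao and Freund (2023). Acceleration in the norm of a convex body was studied by d'Aspremont et al. (2018). The lower bound uses the classical chain and resisting oracle (Nemirovski and Yudin, 1983; Nesterov, 2004) and maximum determinant matrix completion (Grone et al., 1984). Its new ingredient is a large family of ill-conditioned self-concordant functions that are uniformly close on all of $\mathbb R^d$.

Section 2 states the assumptions, Section 3 describes the method, and Section 4 gives the complexity bounds. Section 5 presents the hard instance and Section 6 concludes. All proofs are in Appendix A.

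## 2 Problem Formulation

As in Jahani et al. (2020), the statistical accuracy $V_n$ satisfies, with probability at least $1-\vartheta$,

$$\sup_{w\in\mathbb R^d}|L(w)-L_n(w)|\le V_n.\tag{1}$$

The goal is a $V_N$-suboptimal point of $R_N=L_N+\frac{cV_N}{2}\|\cdot\|^2$, where $c>0$. A master that stores the first $s$ samples knows $\tilde R=L_s+\frac{cV_N}2\|\cdot\|^2$, which by (1) is within $V_s+V_N$ of $R_N$. We therefore study an unknown objective $F$ together with a known surrogate $G$.

We write $g'[u]$, $g''[u]$ and $g'''[u]$ for the derivatives of a function $g$ along $u$. The local norm at $x$ is $\|u\|_{g,x}=g''(x)[u]^{1/2}$, and $\|\cdot\|^*_{g,x}$ is its dual.

**Definition 1.** A convex $C^3$ function $g$ is $\rho$-self-concordant if $|g'''[u]|\le\rho\,g''[u]^{3/2}$ at every point and for every $u$. It is *standard* self-concordant if $\rho=2$.

Multiplying a $\rho$-self-concordant function by $\rho^2/4$ makes it standard.

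**Assumption 1.** The functions $F,G:\mathbb R^d\to\mathbb R$ are standard self-concordant and strongly convex.

**Assumption 2.** For a known $V\ge1$, we have $|F(x)-G(x)|\le V$ for all $x$.

No bound below depends on the modulus of strong convexity.

**Definition 2.** A *Hessian free method* knows $G$ and may compute without restriction. In each round it broadcasts at most $b$ vectors. It receives $F(x)$, $\nabla F(x)$ and $\nabla^2F(x)u$ for all $x,u$ among the vectors broadcast so far.

DiSCO and DANCE communicate in this way with $b=2$.

## 3 Accelerated Level Set Method

Our starting point is that close values force comparable curvature. This is analogous to the comparison of two barriers for the same set (Nesterov and Nemirovskii, 1994).

**Lemma 1.** Under Assumptions 1 and 2, $(11V)^{-2}\nabla^2G\preceq\nabla^2F\preceq(11V)^2\nabla^2G$ everywhere.

Preconditioning with $\nabla^2G$ thus gives a conjugate gradient rate of $V^2$. To do better, we use the level sets of $G$. Subtract a constant from both functions so that $\min G=0$, and let

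$$S_0=\{G\le3V\},\qquad S=\{G\le7V\},$$

$$\mathcal D(q,q')=G(q)-G(q')-\nabla G(q')^\top(q-q').$$

**Algorithm 1** (Accelerated level set method)

1. Set $\bar x=\arg\min G$ and $\Delta=2V$.
2. Set $r=\min\{1,4\sqrt\Delta\}$, $\theta=10^{-5}V^{-3/2}\max\{1,\sqrt\Delta\}$, $\eta=1/(\theta r(84V)^2)$ and $K=\lceil4/\theta\rceil$. Set $x_0=\bar x$ and $q_0=\arg\min G$.
3. For $k=0,\dots,K-1$:
   - Broadcast $y=(1-\theta)x_k+\theta(\bar x+r(q_k-\bar x))$ and receive $p=\nabla F(y)$.
   - Let $a^+$ maximize and $a^-$ minimize $p^\top a$ over $S$. Set $W=p^\top(a^+-a^-)$ and $\Lambda=42\max\{V,W\}$.
   - Set $x_{k+1}=y-\frac{W}{2\Lambda^2}(a^+-a^-)$.
   - If $W\le V$, set $q_{k+1}=\arg\min_{q\in S_0}\{\eta p^\top q+\mathcal D(q,q_k)\}$. Otherwise set $q_{k+1}=q_k$.
4. Set $\bar x=\frac1K\sum_{k=1}^Kx_k$ and halve $\Delta$. Return $\bar x$ if $\Delta\le\epsilon$, and otherwise go to step 2.

Informally, in the geometry of $S$ the objective is $V^2$-smooth, while $G$ is a strongly convex mirror map of range $V$. Acceleration then gives error $V^3/k^2$.

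**Distributed Implementation.** Each iteration needs one broadcast and one gradient reduction. The remaining steps are convex problems in $G$, which the master solves on its own samples.

## 4 Complexity Analysis

**Theorem 1.** Under Assumptions 1 and 2, for $0<\epsilon\le1$, Algorithm 1 returns an $\epsilon$-suboptimal point of $F$ after $\mathcal O(V^{3/2}\log(2/\epsilon))$ rounds. It is enough that $|F-G|\le V$ holds on $S$.

The local version matters because closeness on all of $\mathbb R^d$ is a strong condition. For example, it typically fails for least squares.

**Corollary 1.** Let the samples be i.i.d. Suppose that (1) holds for each $n\le N$ with $V_n=V_1n^{-\gamma}$, where $V_N\le1\le V_1$ and $\vartheta\le1/20$.

(a) Suppose $R_N$ and $\tilde R$ are $\rho$-self-concordant for an absolute constant $\rho$. Then, with probability at least $1-2\vartheta$, a $V_N$-suboptimal point of $R_N$ is found in $\mathcal O((1+V_s)^{3/2}\log(2/V_N))$ rounds.

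(b) Suppose only that each loss is standard self-concordant. Then, with $s=1$ and probability at least $1-11\vartheta$, $\mathcal O(V_1^4\log^2(2V_1N))$ rounds suffice.

The analysis of DANCE treats its risks as standard self-concordant, as in (a). Averaging need not preserve the parameter, so (b) covers its assumption as literally stated. For fixed $V_1$, the bound $\tilde{\mathcal O}(N^{\gamma/2})$ becomes $\mathcal O(\log N)$ and $\mathcal O(\log^2N)$, respectively.

Our main result limits any further improvement.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $V\ge C$, and let $T,b\ge1$ be integers. There are $d$ and $G$ such that, for every deterministic Hessian free method with $T$ rounds, some $F$ satisfies Assumptions 1 and 2 and the output $\hat x$ obeys

$$F(\hat x)-\min F\ \ge\ \frac1C\exp\Big(-\frac{C\,T\log(bVT)}{V^{3/2}}\Big).$$

In particular, accuracy $\epsilon\le C^{-2}$ requires

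$$T=\Omega\Big(\frac{V^{3/2}\log(1/\epsilon)}{\log(bV\log(1/\epsilon))}\Big).$$

No span restriction is placed on the method. Broadcasting polynomially many vectors per round does not change the exponent. Neither does the accumulating sample strategy.

**Corollary 2.** Let $V_n=V_s(s/n)^\gamma$, with $V_s\ge C$ and $3V_N\le C^{-2}$. Consider a deterministic method that knows $f_1,\dots,f_s$ and makes the queries of Definition 2, with $b=2$, to any of $L_1,\dots,L_N$. There are a function $L$ and standard self-concordant losses with Lipschitz gradients, satisfying the inequality (1) for all $n\le N$, on which it needs

$$\Omega\Big(\frac{V_s^{3/2}\log(1/V_N)}{\log(V_s\log(1/V_N))}\Big)$$

rounds to find a $V_N$-suboptimal point of $R_N$. If $N\ge(11V_s)^3s$, then $R_N$ is $5$-self-concordant.

This training set is not an i.i.d. draw. The corollary shows that Corollary 1(a) is nearly the best conclusion that follows from (1) and self-concordance alone.

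## 5 The Hard Instance

A chain is usually hidden by an arbitrary rotation. Lemma 1 rules this out for a chain of condition number $V^3$, since a direction could then be stiff for one candidate objective and soft for another. We hide it in a tree instead.

**The tree.** Fix $\nu\ge3$ and an even integer $h\ge\nu^{3/2}$. Index the coordinates by the nodes of a complete binary tree with $h$ levels and root $o$. A *path* $\pi$ runs from the root to a leaf, and $\pi^c$ is the set of nodes off it. Let $\Sigma(v)$ consist of $v$ and all nodes below it.

For an edge $e$ from $v$ to its child $v'$, set $(Dx)_e=x_{v'}-x_v$. Let $D_\pi x$ be the restriction of $Dx$ to the edges of $\pi$. Let $\bar D_\pi x$ be $Dx$ with zeros placed on the edges that have exactly one end on $\pi$.

For a vector $z$ indexed by edges, let $m_e(z)$ be the sum of $z_{e'}^2$ over $e$ and its ancestor edges, and let $m(z)=\max_em_e(z)$. Then $\sqrt m$ is a norm, $m(Dx)\le4\|x\|^2$, and $\|Dx\|\le3\|x\|$.

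**Lemma 2.** The following function is standard self-concordant on $\{\tau>m(z)\}$:

$$\Phi(z,\tau)=-\log\tau+\sum_e\log\Big(1+\frac{z_e^2}{\tau-m_e(z)}\Big).$$

This barrier enforces exponentially many constraints. Yet its sum is at most $\|z\|^2/(\tau-m(z))$, whatever the size of the tree.

**The function of a path.** Let $\beta(\zeta)=(\zeta/(1+\zeta))^{3/2}$. Define $\chi$ by $\chi(0)=0$ and $\chi'(\zeta)=1+42\sqrt{\zeta/(1+\zeta)}$. For $\|x\|^2<2\nu$ and $\zeta>\max\{\|D_\pi x\|,\,m(\bar D_\pi x)-1\}$, set

$$\Psi_\pi(x,\zeta)=\Phi(\bar D_\pi x,1+\zeta)-\log(\zeta^2-\|D_\pi x\|^2)+\|x_{\pi^c}\|^2+\beta(\zeta)\|x\|^2+\nu\chi(\zeta),$$

and let $\psi_\pi(x)=\min_\zeta\Psi_\pi(x,\zeta)$. At the origin the optimal $\zeta$ has order $1/\nu$. Differences along $\pi$ then have curvature of order $\nu^2$, while slowly varying vectors on $\pi$ have almost none.

**Lemma 3.** With absolute implied constants:

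(a) $\psi_\pi$ is $\mathcal O(1)$-self-concordant.

(b) $\|u\|_{14}^2=\mathcal O(\psi_\pi''[u]+\|u\|^2/\nu)$ at every point and for every $u$.

(c) If $\|x\|_\infty\le2$, then $|\psi_\pi(x)-\nu\chi(m(Dx))|=\mathcal O(\nu)$.

(d) If $x$ vanishes on $\Sigma(v)$, then $\psi_\pi(x)$ and $\nabla\psi_\pi(x)$ are the same for all paths through $v$. This gradient vanishes strictly below $v$.

**Extension to $\mathbb R^d$.** Call an orthogonal matrix $O$ *admissible* if $\|O-I\|\le1/\nu$ and $O$ fixes the root's basis vector $\mathbf e_o$. On $\mathcal X=\{\|x\|^2<\nu,\ \|x\|_\infty<1\}$, let

$$\phi_{\pi,O}(x)=\psi_\pi(O^\top x)-\log(1-\|x\|^2/\nu)-\sum_v\log(1-x_v^{14}).$$

The last sum bounds the coordinates, as (c) requires, without adding curvature at the origin. It is not self-concordant by itself, but (b) compensates for this. Finally, for $x\in\mathbb R^d$ let

$$\hat\phi_{\pi,O}(x)=\min_{t>0,\ x/t\in\mathcal X}\ \{\phi_{\pi,O}(x/t)+2P(t-\log t)\}.$$

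**Lemma 4.** For a suitable $P=P(\nu,h)$, the functions $\hat\phi_{\pi,O}$ with admissible $O$ are Lipschitz and $\mathcal O(1)$-self-concordant. Any two of them differ by $\mathcal O(\nu)$, uniformly on $\mathbb R^d$.

Let $C_0\ge1$ be an absolute constant that makes $C_0\hat\phi_{\pi,O}$ standard. The hard objectives are

$$F_{\pi,O}(x)=C_0\hat\phi_{\pi,O}(x)-\alpha x_o+\|x\|^2/\nu,\tag{2}$$

where the small number $\alpha>0$ is chosen in Appendix A.7.

## 6 Conclusion

A self-concordant surrogate with uniform error $V$ is worth a condition number of $V^3$, up to a logarithmic factor in the number of rounds. Under the assumptions of DANCE, communication therefore need not grow polynomially with $N$.

Our bounds count rounds and ignore the master's computation. The lower bound uses exponential dimension and applies to deterministic methods. We do not know whether the logarithmic gap can be closed, or whether randomization or independence of the samples lowers the exponent $3/2$.

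## A Technical Proofs

Below, $C$ denotes absolute constants that may change between occurrences. Let $\omega(t)=t-\log(1+t)$ and $\omega_*(t)=-t-\log(1-t)$, which are conjugate. For $t\ge0$ we have $t\le2\omega(t)+1$ and $\omega(t)\ge\min\{t,1\}^2/4$. For $t\le1/2$ we also have $\omega_*(t)\le t^2$.

We use the following known facts (Nesterov, 2004, Chapter 4). Standard self-concordance is preserved by sums and affine substitutions. It holds for convex quadratics, for $-\log\det X$ on $X\succ0$, and for $-\log(\zeta^2-\|z\|^2)$ on $\zeta>\|z\|$. Let $g$ be standard self-concordant, with positive definite Hessian, and tend to infinity at the boundary of its domain. Then $x+u$ lies in the domain whenever $\|u\|_{g,x}<1$, and

$$\omega(\|u\|_{g,x})\le g(x+u)-g(x)-\nabla g(x)^\top u\le\omega_*(\|u\|_{g,x}),\tag{3}$$

$$\omega(\|\nabla g(x)\|^*_{g,x})\le g(x)-\min g.\tag{4}$$

The upper bound in (3) requires $\|u\|_{g,x}<1$. We also need the usual rule for partial minimization.

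**Lemma 5.** Let $J(x,y)$ be smooth and $\rho$-self-concordant, with $\nabla^2_{yy}J\succ0$. Suppose $g(x)=\min_yJ(x,y)$ is attained at $y(x)$ for each $x$. Then $g$ is smooth and $\rho$-self-concordant, and $g''[u]=\min_vJ''[(u,v)]$ at $(x,y(x))$.

*Proof.* The implicit function theorem makes $y(x)$ smooth. Let $v=y'(x)u$. Along the curve $(x+tu,y(x+tu))$, both $\nabla_yJ$ and its derivative vanish. Hence all terms containing $y''$ or $y'''$ drop out, leaving $g''[u]=J''[(u,v)]$ and $g'''[u]=J'''[(u,v)]$. The vanishing derivative of $\nabla_yJ$ also says that $v$ minimizes $J''[(u,\cdot)]$. ∎

### A.1 Proof of Lemma 1

Let $\|u\|_{G,x}=1/2$. The second differences of $F$ and $G$ differ by at most $4V$, so (3) gives

$$2\omega(\|u\|_{F,x})\le F(x+u)+F(x-u)-2F(x)\le2\omega_*(1/2)+4V\le4.5V.$$

Thus $\|u\|_{F,x}\le5.5V=11V\|u\|_{G,x}$. Exchanging $F$ and $G$ gives the other bound. ∎

### A.2 Proof of Theorem 1

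We assume $|F-G|\le V$ only on $S$. Let $x^*$ minimize $F$, and write $e(x)=F(x)-F(x^*)$.

We have $F\le V$ at the minimizer of $G$ and $F\ge6V$ on the boundary of $S$. By convexity, $F>6V$ outside $S$. Hence $|F(x^*)|\le V$, and:

- $e\le9V$ on $S$, and $e\le5V$ on $S_0$;
- $e(x)\le5V$ implies $x\in S$, and $e(x)\le1$ implies $x\in S_0$.

*Descent step.* Suppose $y\in S$. For $a\in S$, (3) gives $\omega(\|a-y\|_{F,y})\le9V+W$. Thus $\|a-y\|_{F,y}\le21\max\{V,W\}$, and $\|a^+-a^-\|_{F,y}\le\Lambda$. The step therefore has local norm at most $W/(2\Lambda)\le1/2$. By (3),

$$e(x_{k+1})\le e(y)-\frac{W^2}{4\Lambda^2}=e(y)-\frac{\min\{W,V\}^2}{(84V)^2}.\tag{5}$$

*Mirror step.* For $q\in S_0$, (4) gives $\|\nabla G(q)\|^*_{G,q}\le7V$. By (3), $G(q\pm u)\le3V+3.5V+1/4\le7V$ whenever $\|u\|_{G,q}\le1/2$. It follows that $\|p\|^*_{G,q}\le W$.

Suppose $W\le V$, and let $t=\min\{1,\|q_{k+1}-q_k\|_{G,q_k}\}$. Both points lie in $S$, so $p^\top(q_k-q_{k+1})\le Wt$. Also $\mathcal D(q_{k+1},q_k)\ge t^2/4$. For any $q^*\in S_0$, write $\mathcal D_k=\mathcal D(q^*,q_k)$. The optimality of $q_{k+1}$ and the three-point identity give

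$$\eta p^\top(q_k-q^*)\le\mathcal D_k-\mathcal D_{k+1}+\eta Wt-t^2/4\le\mathcal D_k-\mathcal D_{k+1}+\eta^2W^2.\tag{6}$$

*One stage.* Assume $e(\bar x)\le\Delta$, which holds initially. Put $q^*=\bar x+(x^*-\bar x)/r$ and $z_k=\bar x+r(q_k-\bar x)$.

Both points lie in $S_0$. This is clear if $r=1$. Otherwise $\Delta<1/16$, so $\bar x\in S_0$ and hence $z_k\in S_0$. Moreover, (3) gives $\|\bar x-x^*\|_{F,x^*}\le2\sqrt\Delta=r/2$. Thus $\|q^*-x^*\|_{F,x^*}\le1/2$ and $e(q^*)\le1/4$.

We claim that $x_k\in S$ implies

$$e(x_{k+1})\le(1-\theta)e(x_k)+(84V\theta r)^2(\mathcal D_k-\mathcal D_{k+1}).\tag{7}$$

Note that $y\in S$, so (5) applies. If $W\le V$, the tangent inequalities at $y$ give

$$e(y)\le(1-\theta)e(x_k)+\theta r\,p^\top(q_k-q^*).$$

Now apply (6). Its error term contributes $\theta r\eta W^2=W^2/(84V)^2$, which (5) cancels. If $W>V$, convexity gives $e(y)\le(1-\theta)e(x_k)+5\theta V$. Since $\Delta\le2V$, we have $5\theta V\le84^{-2}$, so (5) again gives (7).

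We have $\mathcal D_0=G(q^*)\le3V$ and $r^2\max\{1,\Delta\}\le16\Delta$. Hence $(84V\theta r)^2\mathcal D_0\le\Delta$. By induction, (7) gives $e(x_k)\le2\Delta\le4V$, so every $x_k$ lies in $S$. Summing (7) gives $\theta\sum_{k=1}^Ke(x_k)\le2\Delta$. The average of the iterates therefore has error at most $\Delta/2$.

The stages with $\Delta\ge1$ have lengths $\mathcal O(V^{3/2}/\sqrt\Delta)$, which sum to $\mathcal O(V^{3/2})$. Each of the remaining $\mathcal O(\log(2/\epsilon))$ stages has length $\mathcal O(V^{3/2})$. ∎

### A.3 Proof of Corollary 1

For (a), apply Theorem 1 to $\rho^2R_N/4$ and $\rho^2\tilde R/4$.

For (b), let $\delta_i=\sup|f_i-L|$. Let $\xi_i=f_i-\tilde f_i$, where the $\tilde f_i$ are independent copies. Lévy's inequality for independent symmetric summands (Ledoux and Talagrand, 1991, Proposition 2.3) states that

$$\mathbb P\big(\max_{i\le n}\sup|\xi_i|>t\big)\le2\,\mathbb P\big(\sup|\xi_1+\dots+\xi_n|>t\big).$$

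At $t=2V_1\sqrt n$, the right side is at most $4\vartheta$ by (1). Independence gives $\mathbb P(\sup|\xi_1|>2V_1\sqrt n)\le5\vartheta/n$. Since $\sup|\tilde f_1-L|\le V_1$ with probability at least $1-\vartheta$,

$$\mathbb P(\delta_1^2>9V_1^2n)\le6\vartheta/n\qquad(1\le n\le N).$$

Let $X_i=\min\{\delta_i^2/(9V_1^2),N\}$. Except with probability $6\vartheta$, no truncation occurs. Also $\mathbb E(X_i-1)_+\le6\vartheta(1+\log N)$. Markov's inequality and a union bound show that, with probability at least $1-11\vartheta$:

- $\frac1N\sum_i\delta_i^2\le CV_1^2\log(2N)$;
- at least half of the $\delta_i$ are at most $V_1$;
- $\delta_1\le V_1$ and $\sup|L_N-L|\le V_1$.

Apply Lemma 1 to each regularized loss and $\tilde R$, and average. This gives $\sigma_0\nabla^2\tilde R\preceq\nabla^2R_N\preceq\sigma_1\nabla^2\tilde R$, with $\sigma_0=\frac12(22V_1)^{-2}$ and $\sigma_1=CV_1^2\log(2N)$.

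Under this condition, $k$ Bregman gradient steps with kernel $\tilde R$ leave error at most $\sigma_1(1-\sigma_0/\sigma_1)^k$ times the initial Bregman distance (Lu et al., 2018, Theorem 3.1). Starting from the minimizer of $\tilde R$, that distance is at most $2\sup|R_N-\tilde R|\le4V_1$. Each step uses one round, and the bound follows. ∎

### A.4 Proof of Lemma 2

Consider symmetric matrices

$$X=\begin{pmatrix}\tau&z^\top\\ z&Y\end{pmatrix},$$

where $Y_{ee}=1$ and $Y_{ee'}=0$ for distinct edges on a common path. The other entries of $Y$ are free. The principal minor indexed by the first row, an edge $e$ and the ancestors of $e$ equals $\tau-m_e(z)$.

If $X\succ0$, view it as the covariance of a Gaussian vector $(\xi_0,(\xi_e)_e)$, with edges ordered by depth. Its determinant is the product of the successive conditional variances. Conditioning $\xi_e$ only on $\xi_0$ and its ancestors can only increase its conditional variance. Therefore

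$$\det X\le\tau\prod_e\frac{\tau-m_e(z)}{\tau-m_e(z)+z_e^2}.$$

Conversely, let $\tau>m(z)$. All the principal submatrices above are then positive definite. Generate each $\xi_e$ from its prescribed conditional law given $\xi_0$ and its ancestors, using fresh noise. The resulting covariance has the required entries and attains equality.

Hence $\Phi=\min_Y(-\log\det X)$, and Lemma 5 applies. ∎

### A.5 Proof of Lemma 3

*(a)* Write $\Psi_\pi=J+\Theta$, where $\Theta=\beta(\zeta)\|x\|^2+\nu\chi(\zeta)$. By Lemma 2, $J$ is standard self-concordant. Take derivatives along $(u,t\zeta)$.

The open unit local ball of $-\log(\zeta^2-\|z\|^2)$ lies in the cone $\zeta>\|z\|$. Applying this to a displacement and its negative shows that the displacement changes each of $\zeta$ and $z$ by less than $\zeta$. Thus

$$J''\ge\max\{t^2,\ \|D_\pi u\|^2/\zeta^2\}+\|u_{\pi^c}\|^2.$$

Direct differentiation gives $|\zeta\beta'|\le\frac32\beta$, $|\zeta^2\beta''|\le\beta$ and $\zeta^2\chi''=21\beta$. Also $|\zeta^3\beta'''|+|\zeta^3\chi'''|\le C\beta$. Using $\|x\|^2<2\nu$, we obtain

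$$\Theta''\ge\beta\big(2\|u\|^2-6|t|\|x\|\|u\|-t^2\|x\|^2+21\nu t^2\big)\ge\beta(\|u\|^2+\nu t^2),$$

$$|\Theta'''|\le C\beta|t|\big(\|u\|^2+|t|\|x\|\|u\|+\nu t^2\big)\le C(J'')^{1/2}\Theta''.$$

So $\Psi_\pi$ is convex and $\mathcal O(1)$-self-concordant. It tends to infinity at both ends of the range of $\zeta$. Lemma 5 now proves (a). With $\zeta$ the minimizer at $x$, it also gives

$$\psi_\pi''[u]\ge\|D_\pi u\|^2/\zeta^2+\|u_{\pi^c}\|^2+\beta(\zeta)\|u\|^2.\tag{8}$$

*(b)* Scale $u$ so that $\psi_\pi''[u]+\|u\|^2/\nu\le1$, and let $B=\|u\|^2\le\nu$. We must bound $\|u\|_{14}$ by a constant, which is immediate if $B\le3$.

Otherwise (8) gives $\beta(\zeta)\le1/B<1/3$, so $\zeta<1$ and $\beta(\zeta)\ge(\zeta/2)^{3/2}$. Hence $\|D_\pi u\|\le\zeta\le2B^{-2/3}$. Any two squared entries of $u_\pi$ differ by at most $2\|u\|\|D_\pi u\|$, by telescoping and Cauchy–Schwarz. Since $h\ge B^{3/2}$,

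$$\|u_\pi\|_\infty^2\le B/h+4B^{-1/6}\le5B^{-1/6}.$$

Therefore $\|u_\pi\|_{14}^{14}\le\|u_\pi\|_\infty^{12}B\le5^6$. Finally, $\|u_{\pi^c}\|\le1$ by (8).

*(c)* Let $\bar m=m(\bar D_\pi x)$, so that $\|D_\pi x\|^2\le\bar m\le8\nu$. Note that $1\le\chi'\le43$.

At $\zeta=\bar m+1$, the first term of $\Psi_\pi$ is at most $\|Dx\|^2/2\le9\nu$ and the second is nonpositive. Thus $\psi_\pi(x)\le\nu\chi(\bar m)+C\nu$.

For every feasible $\zeta$, we have $\Psi_\pi\ge\nu\chi(\zeta)-3\log(1+\zeta)$. The right side is increasing, and $\zeta>(\bar m-1)_+$. Thus $\psi_\pi(x)\ge\nu\chi(\bar m)-C\nu$.

Each path contains at most one edge that $\bar D_\pi$ sets to zero. So $0\le m(Dx)-\bar m\le4\|x\|_\infty^2\le16$, which proves (c).

*(d)* The function $\Psi_\pi$ depends on $x$ only through the squares of node values and edge differences. At the given $x$, the squares belonging to nodes and edges inside $\Sigma(v)$ vanish together with their gradients. Once they are set to zero, the formula is the same for all paths through $v$, and it involves no coordinate strictly below $v$. The minimizing $\zeta$ is therefore the same, and at that value $\nabla\psi_\pi=\nabla_x\Psi_\pi$. ∎

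### A.6 Proof of Lemma 4

Write $\phi=\phi_{\pi,O}$.

*Self-concordance of $\phi$.* We have $\phi''[u]\ge\psi_\pi''[O^\top u]+\|u\|^2/\nu$. By Lemma 3(b),

$$\|u\|_{14}\le\|O^\top u\|_{14}+\|u\|/\nu\le C\phi''[u]^{1/2}.$$

The function $g(t)=-\log(1-t^{14})$ satisfies $|g'''|\le C((g'')^{3/2}+(g'')^{11/12})$ on $(-1,1)$. The first term covers neighborhoods of $\pm1$, the second covers a neighborhood of $0$, and compactness covers the rest.

Let $A=\sum_vg''(x_v)u_v^2\le\phi''[u]$. Hölder's inequality gives

$$\sum_v|g'''(x_v)||u_v|^3\le C\big(A^{3/2}+A^{11/12}\|u\|_{14}^{7/6}\big)\le C\phi''[u]^{3/2}.$$

The other two terms of $\phi$ are $\mathcal O(1)$-self-concordant, so $\phi$ is too.

*Choice of $P$.* Each of the $d+1$ logarithmic terms added to $\psi_\pi$ is minus the logarithm of a concave function. Its squared first derivative is therefore at most its second derivative. Also $\nabla\psi_\pi$ is bounded on $\{\|x\|^2\le\nu\}$, and $\phi''[u]\ge\|u\|^2/\nu$. Hence some finite $P\ge1$ satisfies $\phi'[u]^2\le P\phi''[u]$ on $\mathcal X$, for all $\pi$ and $O$.

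*Self-concordance of $\hat\phi$.* This is the conic hull construction of Nesterov and Nemirovskii (1994), which we verify directly. Let $\Gamma(x,t)=\phi(x/t)+2P(t-\log t)$. Differentiate along $(u,\sigma t)$, and put $v=(u-\sigma x)/t$. Then

$$\Gamma''=\phi''[v]-2\sigma\phi'[v]+2P\sigma^2,$$

$$\Gamma'''=\phi'''[v]-6\sigma\phi''[v]+6\sigma^2\phi'[v]-4P\sigma^3.$$

Let $a_1=\phi''[v]^{1/2}$ and $a_2=\sqrt P|\sigma|$. Then $\Gamma''\ge a_1^2-2a_1a_2+2a_2^2\ge(a_1^2+a_2^2)/3$ and $|\Gamma'''|\le C(a_1+a_2)^3$. Since $\Gamma$ tends to infinity at both ends of the range of $t$, Lemma 5 applies.

Taking $t=1+2\|x\|$ shows that $\hat\phi$ grows at most linearly. Being convex, it is Lipschitz.

*Closeness.* Let $x\in\mathcal X$ and $y=O^\top x$. Then $\|y-x\|\le\nu^{-1/2}$, so $\|y\|_\infty\le2$ and

$$|m(Dy)-m(Dx)|\le4(\|x\|+\|y\|)\|x-y\|\le8.$$

By Lemma 3(c), $\psi_\pi(O^\top x)$ is within $C\nu$ of $\nu\chi(m(Dx))$, which depends on neither $\pi$ nor $O$. So any two of the functions $\phi$ differ by at most $C\nu$. Minimizing over $t$ preserves this bound. ∎

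### A.7 Proof of Theorem 2

By Lemma 4, we can take $\nu=V/C_1$, with $C_1$ absolute, so that any two functions in (2) satisfy Assumptions 1 and 2. Set

$$\ell=\lceil\log_2(4b\nu^2(T+1)^2)\rceil,\qquad h=2\max\{(T+1)\ell,\ \lceil\nu^{3/2}\rceil\}.$$

Let $G=F_{\pi_0,I}$ for a fixed path $\pi_0$.

*Step 1: the Hessian at the origin.* At $x=0$, the minimizing values are $t=1$ and the solution $\zeta_0$ of $\nu\chi'(\zeta)=1/(1+\zeta)+2/\zeta$. In particular, $\zeta_0\le3/\nu$. Both $\Psi_\pi$ and $\Gamma$ are even in $x$, so their mixed second derivatives vanish there. With $H=\nabla^2F_{\pi,O}(0)$ and $u=O^\top x$, Lemma 5 gives

$$\tfrac12x^\top Hx=C_0\Big(\frac{\|\bar D_\pi u\|^2}{1+\zeta_0}+\frac{\|D_\pi u\|^2}{\zeta_0^2}+\|u_{\pi^c}\|^2+\beta(\zeta_0)\|u\|^2\Big)+\frac{C_0+1}\nu\|u\|^2.$$

No term couples $\pi$ with $\pi^c$. The part of $x^\top Hx$ on $\pi$ is $A_1\|D_\pi u\|^2+A_0\|u_\pi\|^2$. Here $A_0$ and $A_1$ do not depend on $\pi$ or $O$, and $A_0/A_1\le C\nu^{-3}$.

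Let $x^\circ=H^{-1}\mathbf e_o$. The vector $O^\top x^\circ$ is supported on $\pi$. Solving the three-term recurrence shows that its entries $u_1,\dots,u_h$ are a positive multiple of $\cosh(\mu(h-j+\frac12))$, where $2(\cosh\mu-1)=A_0/A_1$. Thus $\mu^2\le A_0/A_1$ and $e^{-\mu}u_j\le u_{j+1}\le u_j$. It follows that

$$\|x^\circ\|_H^2\le2A_0\sum_ju_j^2,\qquad\sum_{j>h/2}u_j^2\ge\tfrac12e^{-\mu h}\sum_ju_j^2.$$

*Step 2: missing the lower half of the path is costly.* Let $Z$ be the subspace of those $x$ for which $O^\top x$ vanishes on the last $h/2$ nodes of $\pi$. Put $\delta=e^{-\mu h}/4$.

By Step 1, $\|x-x^\circ\|_H^2\ge\delta\|x^\circ\|_H^2$ for all $x\in Z$. This bounds the angle between $x^\circ$ and $Z$, so

$$x_o=x^\top Hx^\circ\le\sqrt{1-\delta}\,\|x\|_H\|x^\circ\|_H\qquad(x\in Z).$$

Choose $\alpha=\delta/(4\|x^\circ\|_H)$, which does not depend on $\pi$ or $O$. For $F=F_{\pi,O}$ we have $\nabla F(0)=-\alpha\mathbf e_o$, whose dual local norm is $\delta/4$. By (4), (3) and conjugacy,

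$$\min F\le F(0)-\omega(\delta/4),\qquad\min_ZF\ge F(0)-\omega_*(\sqrt{1-\delta}\,\delta/4).$$

For $0\le t\le1/2$, we have $\omega(t)\ge t^2/2-t^3/3$ and $\omega_*(t)\le t^2/2+2t^3/3$. Therefore

$$\min_ZF-\min F\ge\delta^3/64.\tag{9}$$

*Step 3: the resisting oracle.* Treat the output as a broadcast in round $T+1$. Start with $v_0=o$ and $O_0=I$. We maintain the invariant that, after round $j$, every vector broadcast so far lies in

$$Z_j=\{x:\ O_j^\top x\text{ vanishes on }\Sigma(v_j)\}.$$

In round $j+1$, apply $O_j^\top$ to the new vectors and keep only their coordinates strictly below $v_j$. Let $U$ be the span of the results. Its orthogonal projector has trace at most $b$.

There are $2^\ell$ nodes exactly $\ell$ levels below $v_j$, and their subtrees are disjoint. Choose among them a node $v_{j+1}$ whose subtree carries at most $b2^{-\ell}$ of this trace. Every unit vector of $U$ then has norm at most $\varepsilon_0=1/(2\nu(T+1))$ on $\Sigma(v_{j+1})$.

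Let $U'$ be the image of $U$ after setting these coordinates to zero. It has the same dimension as $U$, and the principal angles between the two have sines at most $\varepsilon_0$. Rotating in the planes of the principal vectors gives an orthogonal $Q$ with $QU'=U$ and $\|Q-I\|\le2\varepsilon_0$. This $Q$ acts only on coordinates strictly below $v_j$.

Set $O_{j+1}=O_jQ$, which restores the invariant. Answer the round using $F_{\pi',O_{j+1}}$, for any path $\pi'$ through $v_{j+1}$.

Finally, let $O=O_{T+1}$, let $\pi$ pass through $v_{T+1}$, and let $F=F_{\pi,O}$. Every $O_j$ fixes $\mathbf e_o$ and is within $2(T+1)\varepsilon_0=1/\nu$ of $I$, so it is admissible.

*Step 4: consistency.* The matrix $O_j^\top O$ acts only strictly below $v_j$. By Lemma 3(d), $\phi_{\pi,O}$ and the function $\phi_{\pi',O_j}$ used in round $j$ have equal values and gradients on $Z_j\cap\mathcal X$.

The value and gradient of $\hat\phi$ at $x$ are determined by those of $\phi$ on the ray through $x$. Hence $F$ and $F_{\pi',O_j}$ have equal values and gradients on all of $Z_j$. Differentiating along $u\in Z_j$ shows that the requested Hessian-vector products agree as well. Thus all answers are those of $F$.

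The output lies in $Z_{T+1}$, and $Z_{T+1}\subseteq Z$ because $(T+1)\ell\le h/2$. The theorem follows from (9), since $\mu h\le C(1+T\ell\nu^{-3/2})$. ∎

### A.8 Proof of Corollary 2

Take $F$ and $G$ from the proof of Theorem 2, with $V=V_s$. Rescale the variable so that the last term of (2) becomes $\frac{cV_N}2\|w\|^2$. Set

$$L=F-\tfrac{cV_N}2\|\cdot\|^2,\qquad f_i=G-\tfrac{cV_N}2\|\cdot\|^2\ \ (i\le s),\qquad f_i=L\ \ (i>s).$$

These losses are standard self-concordant and Lipschitz. If such a function $g$ has Lipschitz constant $M_0$, the lower bound in (3) along a line gives $\omega(t\|u\|_{g,x})\le2M_0t\|u\|$. Letting $t\to\infty$ shows that its Hessian is bounded, so its gradient is Lipschitz.

We have $\sup|L_n-L|\le V_s\min\{1,s/n\}\le V_n$. Each $L_n$ is a known combination of $F$, $G$ and the regularizer, so its queries can be simulated by queries to $F$. Since $\sup|R_N-F|\le V_N$, a $V_N$-suboptimal point of $R_N$ is $3V_N$-suboptimal for $F$. Theorem 2 now gives the bound.

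Finally, $R_N=\frac sNG+(1-\frac sN)F$. If $s/N\le(11V_s)^{-3}$, Lemma 1 gives $|R_N'''[u]|\le4F''[u]^{3/2}\le5R_N''[u]^{3/2}$. ∎
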